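# Conservative estimation of local false discovery rates given p-values that are valid but not necessarily uniform

Claude

*Autonomous unpublished manuscript*

## Abstract

Control of the false discovery rate requires only valid p-values, those stochastically no smaller than uniform under the null hypothesis. The finite-sample guarantees of density-based estimators of the local false discovery rate (LFDR) require more and can fail completely without it. Since Bickel's rank-doubling estimator uses only tail areas, it raises the question of how well a monotone LFDR can be estimated from validity alone. This paper answers the question for independent p-values. The largest LFDR compatible with a continuous distribution of p-values is a lower envelope over all rank multipliers, scaled by the largest possible null proportion. One sample version of the envelope is the Simes partial conjunction p-value. Thresholding it at any $q\le2/3$ keeps the expected largest LFDR among the discoveries at most $q$, for any number of hypotheses and any valid null distribution, discrete or continuous. No rule that is monotone in the p-values uniformly improves on it. A second version attains the sharp bound asymptotically, and no conservative estimator does better.

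## 1 Introduction

Nonparametric estimation of the local false discovery rate (LFDR) of Efron et al. (2001) has developed along two lines. The first estimates the density of the p-values, usually assuming it to be decreasing (Strimmer, 2008). Its main finite-sample result is that of Soloff et al. (2024), whose *support line* procedure keeps the expected LFDR of the least convincing discovery below a chosen level. Mostow and Xiang (2026) and Mostow et al. (2026) adapt that procedure to the number of true null hypotheses. These guarantees require a null density that is uniform or at least bounded by 1 near the origin. Extensions assume a bound on the average null density or the special structure of conformal or pooled permutation p-values (Gao et al., 2026; Zhu et al., 2026). Validity alone is not enough (Xiang et al., 2026; see also arXiv:2612.40193), although it is often all that is known of p-values from composite hypotheses, discrete data, or tail inequalities.

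The second line, begun by Bickel (2013) and continued by Bickel and Rahal (2021), reads the LFDR at one rank from a tail-area false discovery rate at a higher rank. The conservatism theorem of Bickel (2013) is asymptotic and rests on a skewness condition. Tail areas, however, are exactly what validity bounds. That suggests a question that does not appear to have been asked: *what is the best conservative estimator of the LFDR if nothing is known about the null distribution except that the p-values are valid?*

To state the question precisely, let $(A_1,P_1),\dots,(A_N,P_N)$ be IID, where $P_i\in[0,1]$ is the $i$th p-value, $A_i=0$ if the $i$th null hypothesis is true, and $A_i=1$ otherwise. Write $\pi_0=\Pr(A_i=0)$, let $F$ be the distribution function of $P_i$, and let
$$\varphi(p)=\Pr(A_i=0\mid P_i=p)$$
be the LFDR. Let $\mathcal M$ be the class of models in which $\varphi$ is nondecreasing and
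$$\Pr(A_i=0,\;P_i\le t)\le\pi_0t\qquad(0\le t\le1).\tag{1}$$
No densities are assumed, and ties are allowed. The subclass with equality in (1), that is, with uniform null p-values, is $\mathcal M_{\rm U}$.

With $p_{(1)}\le\dots\le p_{(N)}$ as the observed order statistics and $p_{(0)}=0$, the usual estimate of the tail-area or *nonlocal* false discovery rate (NFDR) at rank $k$ is $Np_{(k)}/k$. The simplest rank-doubling estimate of $\varphi(p_{(r)})$ is
$$\widehat\varphi(r)=\frac{Np_{(2r)}}{2r}\wedge1\tag{2}$$
for $r\le N/2$, and 1 for larger $r$.

Section 2 finds the sharp upper bound on the LFDR over $\mathcal M$. Section 3 turns it into estimators and states the main result (Theorem 3) and two optimality properties (Theorems 4 and 5). Section 4 applies the simplest estimator to 15 published p-values. Section 5 measures what is gained and lost by dropping uniformity, and Section 6 discusses interpretation and limitations. The longer proofs are in Appendix A.

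## 2 Bounds implied by nonlocal false discovery rates

Let $G(u)=\inf\{t\in[0,1]:F(t)\ge u\}$. Any model may be realized by drawing independent uniform variables $U_i$, setting $P_i=G(U_i)$, and letting $A_i=0$ with conditional probability $\ell(U_i)$, where $\ell=\varphi\circ G$. In $\mathcal M$, the function $\ell$ is nondecreasing, and (1) gives
$$H(u):=\int_0^u\ell(v)\,dv=\Pr(A_i=0,\;U_i\le u)\le\pi_0G(u),\qquad H(1)=\pi_0.\tag{3}$$
For $0<u<1$, define
$$\bar\pi_0=\inf_{0\le t<1}\frac{1-F(t)}{1-t},\qquad g(u)=\inf_{u<v\le1}\frac{G(v)}{v-u},\qquad\bar\varphi(u)=1\wedge\bar\pi_0\,g(u).$$
All three depend only on $F$, and $g$ and $\bar\varphi$ are nondecreasing. Substituting $v=cu$ shows the connection with rank doubling:
$$g(u)=\inf_{1<c\le1/u}\;\frac{c}{c-1}\cdot\frac{G(cu)}{cu}.\tag{4}$$
The last factor is the population version of the NFDR estimate at $c$ times the rank. The estimate (2) corresponds to $c=2$, with the skewness condition of Bickel (2013) taking the place of the factor $c/(c-1)$. By the next result, these rank multiples and $\bar\pi_0$ contain all the available information about how large the LFDR can be.

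**Proposition 1.** *(a) In every model of $\mathcal M$, $\pi_0\le\bar\pi_0$ and $\varphi(G(u))\le\bar\varphi(u)$ for $0<u<1$.*

*(b) If $F$ is the distribution function of any atomless distribution on $[0,1]$ and $0<u<1$, then some model of $\mathcal M$ with marginal $F$ has $\varphi(p)\ge\bar\varphi(u)$ whenever $F(p)\ge u$.*

*Proof.* (a) By (1), $1-F(t)\ge\pi_0(1-t)$. For $v>u$, monotonicity and (3) give $\ell(u)(v-u)\le H(v)\le\bar\pi_0G(v)$.

(b) Put $s=\bar\varphi(u)$ and
$$H^*(v)=\max\{0,\;s(v-u),\;v-1+\bar\pi_0\}.$$
This function is convex, and its right derivative $\ell^*$ lies in $[0,1]$ and is at least $s$ on $[u,1]$. Also $H^*(0)=0$, and $H^*(1)=\bar\pi_0$ because $s(1-u)\le\bar\pi_0G(1)\le\bar\pi_0$.

Draw $P_i$ from $F$ and set $\varphi=\ell^*\circ F$. Since $F(P_i)$ is uniform, $\Pr(A_i=0,P_i\le t)=H^*(F(t))$ and $\pi_0=\bar\pi_0$. It remains to check (1). The definition of $\bar\pi_0$ gives $F(t)-1+\bar\pi_0\le\bar\pi_0t$. If $F(t)>u$, then $s(F(t)-u)\le\bar\pi_0G(F(t))\le\bar\pi_0t$. Hence $H^*(F(t))\le\bar\pi_0t$. ∎

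## 3 Estimation of local false discovery rates

### 3.1 Additional notation

An *estimator* $\psi$ is a list $0\le\psi(1)\le\dots\le\psi(N)$ of measurable functions of the ordered p-values, with $\psi(r)$ estimating $\varphi(P_{(r)})$. It is *p-monotone* if decreasing a p-value never increases any $\psi(r)$. Rank doubling is p-monotone. The density-based estimator behind the support line procedure is not (Mostow et al., 2026).

Thresholding $\psi$ at $q$ yields $D_q(\psi)=\#\{r:\psi(r)\le q\}$ discoveries. With the convention $\varphi(P_{(0)})=0$, the expected largest LFDR among them is
$$L_q(\psi)=E\,\varphi\big(P_{(D_q(\psi))}\big).$$
This is the max-lfdr of Soloff et al. (2024). It equals the probability that the last discovery is false, also called the boundary false discovery rate. The finite-sample requirement of conservatism will be $L_q(\psi)\le q$.

Let $R_i$ be the rank of $P_i$, with ties broken by index. A sequence of estimators is *asymptotically conservative* in a model if, for every $\varepsilon>0$,
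$$\lim_{N\to\infty}\Pr\big(\psi(R_1)<\varphi(P_1)-\varepsilon\big)=0.$$
Every conservative predictor in the sense of Bickel (2013) has this property.

### 3.2 Conservative LFDR estimation

For a constant $M>0$, define
$$\psi_M(r)=\min_{r\le k\le N}\frac{M\,p_{(k)}}{k-r+1},\qquad\qquad\psi_{\rm S}(r)=\min_{r\le k\le N}\frac{(N-r+1)\,p_{(k)}}{k-r+1}.\tag{5}$$
Both are nondecreasing in $r$ and p-monotone. The choice $M=N$ gives the sample version of (4), in which the data select the rank multiplier.

The smaller quantity $\psi_{\rm S}(r)$ will be called the *Simes estimate* of the LFDR. It is the Simes (1986) combination of the $N-r+1$ largest p-values, used by Benjamini and Heller (2008) to test whether at least $r$ null hypotheses are false. Accordingly, $D_q(\psi_{\rm S})$ is the $1-q$ lower confidence bound on the number of false null hypotheses obtained by closed testing with Simes tests (Hommel, 1988; Goeman and Solari, 2011).

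For p-monotone estimators, the uniform null distribution is least favorable.

**Lemma 2.** *Take a model of $\mathcal M$ with $\pi_0>0$, and put $Q_i=H(U_i)/\pi_0$. The pairs $(A_i,Q_i)$ follow a model of $\mathcal M_{\rm U}$ with the same $\pi_0$ and no atom in $(0,1]$. Its LFDR $\varphi_Q$ satisfies $\varphi_Q(Q_i)=\varphi(P_i)$ almost surely, and $Q_i\le P_i$. For any p-monotone $\psi$, the value of $L_q(\psi)$ in the original model is at most its value in the new one.*

*Proof.* Given $A_i=0$, the variable $U_i$ has the continuous distribution function $H/\pi_0$, so $Q_i$ is uniform. By (3), $Q_i\le P_i$. Let $u_0=\sup\{u:H(u)=0\}$. Below $u_0$, both $H$ and $\ell$ vanish, and above it $H$ is strictly increasing. Hence $Q_i$ has no positive atom, $\varphi_Q(0)=0$, and $\varphi_Q(x)=\ell(H^{-1}(\pi_0x))$ for $x>0$. This function is nondecreasing, and $\varphi_Q(Q_i)=\ell(U_i)=\varphi(P_i)$ almost surely.

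Both samples therefore have LFDR $\ell(U_{(r)})$ at rank $r$. A p-monotone estimator makes at least as many discoveries from the $Q_i$ as from the $P_i$, which proves the last claim. ∎

A *Dirac-uniform* model is one in which the null p-values are uniform and all others are 0. Such models belong to $\mathcal M_{\rm U}$.

**Theorem 3.** *For every $N\ge1$ and every model of $\mathcal M$:*

*(a) $L_q(\psi_M)\le\pi_0Nq/M$ for all $q\ge0$ and $M>0$.*

*(b) For $0<q\le2/3$,*
$$L_q(\psi_{\rm S})\le q\,\{1-(1-\pi_0)^N\}\le q.$$
*The first inequality is an equality in every Dirac-uniform model.*

Part (a) follows from Lemma 2 and a comparison with the support line procedure. Part (b) is harder because the multiplier $N-r+1$ at the selected rank is random and can be smaller than the number of true null hypotheses. A related difficulty leads to the bound $q/(1-q)$ for the two-stage procedure of Mostow and Xiang (2026). Since the bound in (b) is attained, its proof can lose nothing in the Dirac-uniform case. It rests on Lemma 7 of Appendix A.

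### 3.3 Optimality

The Simes estimator has no uniform p-monotone improvement, even if the null p-values are known to be uniform.

**Theorem 4.** *Fix $N\ge1$ and $0<q\le2/3$. Let $\psi$ be p-monotone with $L_q(\psi)\le q$ throughout $\mathcal M_{\rm U}$. If $D_q(\psi)\ge D_q(\psi_{\rm S})$ for every vector of p-values, then $D_q(\psi)=D_q(\psi_{\rm S})$ for every vector of p-values.*

For large $N$, it is worth estimating $\bar\pi_0$. Let $F_N$ be the empirical distribution function. For $N\ge2$, define
$$\widehat\pi_0=1\wedge\inf_{0\le t<1}\frac{1-F_N(t)+\sqrt{(\log N)/N}}{1-t},\qquad\psi_{\rm A}(r)=1\wedge\big\{\widehat\pi_0\,\psi_N(r)+N^{-2}\big\}.$$
Here $\widehat\pi_0$ is an upper confidence bound of the kind used by Genovese and Wasserman (2004). The adaptive estimator $\psi_{\rm A}$ is p-monotone.

**Theorem 5.** *(a) $L_q(\psi_{\rm A})\le q$ for every $N\ge2$, every $0<q<1$, and every model of $\mathcal M$.*

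*In the remaining parts, let $F$ be atomless.*

*(b) $\psi_{\rm A}(R_1)-\bar\varphi(F(P_1))\to0$ in probability. In particular, $\psi_{\rm A}$ is asymptotically conservative in every model of $\mathcal M$ with marginal $F$.*

*(c) If an estimator satisfies $L_q(\psi)\le q$ throughout $\mathcal M$, then, for $0<u<1$,*
$$\bar\varphi(u)\,\Pr\big(F(P_{(D_q(\psi))})\ge u\big)\le q.$$

*(d) If a sequence of estimators is asymptotically conservative in every model of $\mathcal M$ with marginal $F$, then, for every $\varepsilon>0$,*
$$\lim_{N\to\infty}\Pr\big(\psi(R_1)<\bar\varphi(F(P_1))-\varepsilon\big)=0.$$
*The same conclusion holds for p-monotone estimators that are asymptotically conservative throughout $\mathcal M_{\rm U}$.*

Thus, $\psi_{\rm A}$ is asymptotically the smallest conservative estimator, simultaneously for all atomless $F$ and whether or not its competitors are p-monotone.

## 4 Application to clinical trial data

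Benjamini and Hochberg (1995) analyzed 15 p-values from a trial of treatments for myocardial infarction. The ten smallest appear in Table 1, and the others are 0.4262, 0.5719, 0.6528, 0.7590, and 1. Because the endpoints were measured on the same patients, independence is doubtful, and the data serve only to illustrate the calculation.

| Rank $r$ | $p_{(r)}$ | Rank doubling | Simes estimate $\psi_{\rm S}(r)$ |
|---|---|---|---|
| 1 | 0.0001 | 0.0030 | 0.0015 |
| 2 | 0.0004 | 0.0356 | 0.0056 |
| 3 | 0.0019 | 0.0695 | 0.0247 |
| 4 | 0.0095 | 0.0695 | 0.0826 |
| 5 | 0.0201 | 0.4860 | 0.0946 |
| 6 | 0.0278 | 0.7149 | 0.1147 |
| 7 | 0.0298 | 0.8132 | 0.1377 |
| 8 | 0.0344 | 1 | 0.1836 |
| 9 | 0.0459 | 1 | 0.3213 |
| 10 | 0.3240 | 1 | 0.9108 |

*Table 1. LFDR estimates. The rank-doubling column is the running maximum of (2), as in Bickel (2013).*

At $q=0.2$, rank doubling makes four discoveries and the Simes estimator makes eight. The support line procedure, which needs the additional assumption on the null density, makes nine.

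## 5 Analytic study

A monotone LFDR does not by itself protect the support line procedure. At level $q\in(0,1)$, its threshold maximizes $qF_N(t)-t$. Take $\pi_0=1/2$, $t_0=q/4$, and $t_1=t_0(1-q/4)$. Let each null p-value be the maximum of $t_0$ and a uniform variable, and let each other p-value be $t_1$. This model is in $\mathcal M$, with $\varphi=0$ below $t_0$ and $\varphi=1$ from $t_0$ onward.

At $t=0,t_1,t_0$, the objective converges respectively to
$$0,\qquad q/2-t_0(1-q/4),\qquad q/2-t_0(1-q/2).$$
The last value is the largest. The threshold is therefore at least $t_0$ with probability tending to 1, so the expected largest LFDR among the discoveries tends to 1, however small $q$ is.

Conversely, relying only on validity has a cost when the null p-values happen to be uniform. If $F$ has a nonincreasing density $f$, the largest LFDR allowed by $\mathcal M_{\rm U}$ is $\bar\pi_0/f(p)$. The next result bounds the cost for a class that includes all mixtures of the uniform distribution and ${\rm Beta}(a,1)$ distributions with $a<1$.

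**Proposition 6.** *If $F$ has a positive nonincreasing density $f$ and $tf(t)$ is nondecreasing, then, for $0<p\le1/e$,*
$$\frac{\bar\pi_0}{f(p)}\le\bar\varphi(F(p))\le e\,\frac{\bar\pi_0}{f(p)}.$$
*The constant $e$ cannot be reduced.*

*Proof.* Here $g(F(p))=\inf_{p<t\le1}t/\{F(t)-F(p)\}$. The lower bound follows from $F(t)-F(p)\le tf(p)$ and $\bar\pi_0\le f(p)$. For the upper bound, take $t=ep$ and use
$$F(ep)-F(p)=\int_p^{ep}xf(x)\,\frac{dx}{x}\ge pf(p).$$
If $F(t)=t^a$ with $0<a<1$ and $p^a\le1-a$, the infimum is attained at the rank multiplier $c=1/(1-a)$. The ratio of $\bar\varphi(F(p))$ to $\bar\pi_0/f(p)$ is then $(1-a)^{1-1/a}$, which tends to $e$ as $a\to0$. ∎

At $a=1/2$, the best multiplier is 2, and $\bar\varphi(u)=2u=G(2u)/(2u)$ for $u\le1/2$. For that distribution, the limit of rank doubling is exactly the sharp bound.

## 6 Discussion

Theorem 3 gives a local interpretation to a familiar global statement. When closed testing with Simes tests reports, with confidence $1-q$, that at least $d$ null hypotheses are false, it does not identify them, and the $d$ smallest p-values may include many from true null hypotheses. In $\mathcal M$ and for $q\le2/3$, even the least convincing of those $d$ discoveries is false with probability at most $q$. For $N=2$ the rule coincides with Hochberg's procedure, and the bound $q$ follows from family-wise error control, as Mostow et al. (2026) observed. That argument is unavailable for general $N$.

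The theorem also gives a finite-sample counterpart of Bickel's (2013) reading of the lower half of the Benjamini–Hochberg discoveries. If that procedure makes $k\ge1$ discoveries at a level $q'\in(0,q]$, then (5) gives
$$D_q(\psi_{\rm S})\ge D_q(\psi_N)\ge\lfloor(1-q'/q)k\rfloor+1.$$
With $q'=q/2$, the expected largest LFDR in the lower half is at most $2q'$, without a skewness condition. Since the display holds for all $q'$ at once, the level $q'$ and the corresponding fraction retained may be chosen after seeing the data, provided $q$ is fixed.

Mostow et al. (2026) argued that monotonicity in the p-values is not a natural restriction for boundary error control. The results above identify both its benefit and its cost. By Lemma 2, it extends a guarantee from uniform p-values to valid p-values. By Theorem 5(d), it forces conservative estimates up to $\bar\varphi$, so the example in Section 5 shows that no p-monotone estimator is consistent for $\bar\pi_0/f$ while remaining conservative throughout $\mathcal M_{\rm U}$.

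The guarantees assume IID pairs and a monotone LFDR. Theorem 3(b) is proved only for $q\le2/3$, and this paper does not settle it for larger $q$. The guarantees for $\psi_N$ and $\psi_{\rm A}$ have no such restriction.

## Appendix A: Additional proofs

Three published results are used.

* **Simes (1986).** If $V_1,\dots,V_n$ are independent and uniform on $[0,1]$, their Simes combination $\min_jnV_{(j)}/j$ is uniform on $[0,1]$.
* **Soloff et al. (2024, Lemma 2).** For $a\ge0$, let $K_a$ be the largest maximizer of $ak-p_{(k)}$ over $k=0,\dots,N$. If one p-value is uniform and the others are fixed, the probability that it equals $p_{(K_a)}$ is at most $a$.
* **Massart (1990).** $\Pr(\sup_t\{F_N(t)-F(t)\}>\varepsilon)\le e^{-2N\varepsilon^2}$ whenever the right-hand side is at most $1/2$.

### A lemma on lines through a fixed point

Whereas the support line procedure translates a line of fixed slope, the rank in the following lemma is found by rotating a line about the point $(N,q)$ of the plot of ordered p-values. The proof combines the leave-one-out approach of Soloff et al. (2024) with a rearrangement of first-passage paths familiar from ballot theorems (Takács, 1967).

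**Lemma 7.** *Let $0<q\le2/3$. Suppose $n\ge1$ of the $N$ p-values are independent and uniform and the others are fixed. Let $K$ be the largest minimizer of*
$$\frac{N-k}{q-p_{(k)}}\quad\text{over those }k\in\{0,\dots,N\}\text{ with }p_{(k)}<q.$$
*The probability that $K\ge1$ and $p_{(K)}$ is one of the uniform p-values is at most $q$. It equals $q$ if all the fixed p-values are 0.*

*Proof.* Suppose first that the $m=N-n$ fixed values are 0. The smallest ratio among $k\le m$ is $n/q$. Almost surely, $K>m$ if and only if $p_{(k)}\le q(k-m)/n$ for some $k>m$. By Simes's theorem, that event has probability $q$.

In general, remove one uniform p-value, and let $y$ be the list of the remaining $N-1$ p-values. Let $B$ be the set of $t\in(0,q)$, not in $y$, that become $p_{(K)}$ when inserted into $y$. By symmetry, the probability to be bounded is $nE|B|$, where $|B|$ is Lebesgue measure.

*Step 1: a formula for $|B|$.* For $s\in[0,1]$ and $\sigma>0$, let $W(s)$ be the number of entries of $y$ exceeding $s$, and put
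$$Y_\sigma(s)=q-s-\sigma W(s),\qquad h(\sigma)=\max_sY_\sigma(s),$$
$$\tau=\max_s\frac{q-s}{W(s)+1},\qquad\kappa=(q-\max y)_+,$$
with $\max y=0$ if $y$ is empty. The function $Y_\sigma$ is right-continuous, jumps upward at the entries of $y$, and otherwise has slope $-1$. Its largest maximizer $s_\sigma$ is therefore 0 or an entry of $y$. Write $w_\sigma=W(s_\sigma)$.

The function $h$ is convex, nonincreasing, and piecewise linear, with $h'(\sigma)=-w_\sigma$ except at finitely many points. Moreover, $h(\tau)=\tau$, and the positive part of $h(\sigma)$ tends to $\kappa$ as $\sigma\to\infty$. Hence $h$ decreases from $\tau$ to $\kappa$ over the interval
$$I=\{\sigma:0<h(\sigma)<\sigma\}=\{\sigma>\tau:h(\sigma)>0\}.$$

For $\sigma\in I$, let $t_\sigma$ be the largest $s$ with $Y_\sigma(s)\ge0$, and write $v_\sigma=W(t_\sigma)$. Since $Y_\sigma(1)<0$ and $Y_\sigma$ has no downward jumps, $Y_\sigma(t_\sigma)=0$. Thus $t_\sigma=q-\sigma v_\sigma$. Also $t_\sigma>s_\sigma$, so $v_\sigma\le w_\sigma$. The claim is that
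$$|B|=\kappa+\int_Iv_\sigma\,d\sigma.\tag{6}$$

To see this, take $t\in(0,q)$ not in $y$. If $W(t)=0$, then $t\in B$, and such $t$ have total measure $\kappa$. Otherwise put $\sigma=(q-t)/W(t)$, so that the ratio at $t$ is $1/\sigma$ and $Y_\sigma(t)=0$. Inserting $t$ adds one to the count above each smaller value. Consequently, $t\in B$ if and only if
$$Y_\sigma(s)\le\sigma\ \text{ for all }s<t\qquad\text{and}\qquad Y_\sigma(s)<0\ \text{ for all }s>t.$$
These conditions say that $h(\sigma)\le\sigma$ and $t=t_\sigma$. In addition, $h(\sigma)>0$ because $Y_\sigma$ is positive just to the left of $t$.

Up to finite sets, this part of $B$ is thus the image of $\{\sigma\in I:v_\sigma\ge1\}$ under $\sigma\mapsto t_\sigma$. That map is injective because $\sigma=(q-t_\sigma)/W(t_\sigma)$, and it equals $q-j\sigma$ on $\{v_\sigma=j\}$. This proves (6).

*Step 2: averaging the integrand.* Put $b=1-q$ and fix $\sigma>0$. Let $\mathcal E_\sigma$ be the event that no fixed p-value exceeds $s_\sigma$. The claim is that
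$$E\big[v_\sigma;\ \sigma\in I,\ \mathcal E_\sigma\big]=E\Big[\frac{b\,w_\sigma}{b+h(\sigma)};\ \sigma\in I,\ \mathcal E_\sigma\Big].\tag{7}$$

Condition on $s_\sigma=s$, on which uniform entries exceed $s$, and on the values of all the other entries. This information determines $w=w_\sigma$, $h(\sigma)=q-s-\sigma w$, and whether the two events in (7) occur. Suppose they do. The requirement that $s$ be the largest maximizer splits into a condition to the left of $s$, which involves the entries above $s$ only through their number, and a condition to the right. By Fubini's theorem, the $w$ entries above $s$ are uniformly distributed on the subset of $(s,1)^w$ where $Y_\sigma(s')<Y_\sigma(s)$ for all $s'>s$.

Read the path from the right by setting
$$Z(x)=b+Y_\sigma(1-x)=x-\sigma W(1-x),\qquad0\le x\le1-s.$$
The path $Z$ starts at 0, rises at unit speed, and makes $w$ downward jumps of size $\sigma$. The conditioning says that it first reaches $\lambda=b+h(\sigma)$ at its final time $1-s=\lambda+\sigma w$. The variable $v_\sigma$ counts its jumps before it first reaches $b$.

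For an integer $J$, cut the path at its first passages through $\lambda/J,2\lambda/J,\dots,\lambda$. Any fixed permutation of the $J$ pieces gives another path satisfying the same condition, and the operation is invertible. A piece with $j$ jumps has duration $\lambda/J+\sigma j$. Once the assignment of entries to pieces is specified, the permutation therefore translates each entry by a constant. Hence it preserves Lebesgue measure, and each piece has $w/J$ jumps on average.

The conditional mean of $v_\sigma$ thus lies between $w\lfloor Jb/\lambda\rfloor/J$ and $w\lceil Jb/\lambda\rceil/J$. Letting $J\to\infty$ gives $wb/\lambda$, which proves (7).

*Step 3: comparison with fixed values at 0.* Let $\omega_\sigma=b/(b+h(\sigma))$ on $\mathcal E_\sigma$ and $\omega_\sigma=1$ otherwise, and define
$$X=\kappa+\int_Iw_\sigma\omega_\sigma\,d\sigma.$$
By (6), (7), and $v_\sigma\le w_\sigma$, we have $E|B|\le EX$. Equality holds when all the fixed values are 0, since then every $\mathcal E_\sigma$ occurs.

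Let $\Lambda(x)=b\log(1+x/b)$. Both $\Lambda(x)$ and $x-\Lambda(x)$ are nonnegative and nondecreasing for $x\ge0$. Using $w_\sigma=-h'(\sigma)$ gives
$$X\le\tau\ \text{ always},\qquad X=\Lambda(\tau)+\kappa-\Lambda(\kappa)\ \text{ if }\mathcal E_\sigma\text{ occurs for all }\sigma\in I.\tag{8}$$

Mark with $\circ$ the quantities obtained by moving the fixed values to 0 while keeping the same uniform values. Then $W^\circ\le W$, $\tau^\circ\ge\tau$, and $\kappa^\circ\ge\kappa$. By (8) and the first paragraph of the proof,
$$X^\circ=\Lambda(\tau^\circ)+\kappa^\circ-\Lambda(\kappa^\circ),\qquad nEX^\circ=q.$$
It suffices to show that $X\le X^\circ$. If $\mathcal E_\sigma$ occurs for all $\sigma\in I$, this follows from (8).

Otherwise, some fixed value exceeds $s_\sigma$ for some $\sigma>\tau$. Adding the inequalities $Y_\sigma(s_\sigma)\ge Y_\sigma(s_\tau)$ and $Y_\tau(s_\tau)\ge Y_\tau(s_\sigma)$ gives $w_\sigma\le w_\tau$. This forces $s_\tau\le s_\sigma$, because a positive $s_\tau$ is an entry of $y$. A fixed value therefore exceeds $s_\tau$ as well.

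Put $j=W^\circ(s_\tau)$ and $z=q-s_\tau$, so that $w_\tau\ge j+1$. Since $h(\tau)=\tau$,
$$\tau=\frac{z}{w_\tau+1}\le\frac{z}{j+2},\qquad\text{whereas}\qquad\tau^\circ\ge\frac{z}{j+1}.$$
The assumption $q\le2/3$, used only here, gives $0<z\le q\le2b$. With the inequality $\log(1+x)\ge2x/(2+x)$ for $x\ge0$,
$$X^\circ\ge\Lambda\Big(\frac{z}{j+1}\Big)\ge\frac{z}{j+1+z/(2b)}\ge\frac{z}{j+2}\ge\tau\ge X.\qquad∎$$

### Proof of Theorem 3

There is nothing to prove if $\pi_0=0$. By Lemma 2, it suffices to consider a model of $\mathcal M_{\rm U}$ with no atom in $(0,1]$. If $K$ is any function of the p-values with $K\ge D_q(\psi)$ almost surely, then
$$L_q(\psi)\le E\,\varphi(P_{(K)})=\Pr(K\ge1\text{ and the null hypothesis of rank }K\text{ is true}),\tag{9}$$
because $\Pr(A_i=0\mid P_1,\dots,P_N)=\varphi(P_i)$.

(a) Put $a=q/M$. If $\psi_M(r)\le q$, then some $k\ge r$ satisfies
$$ak-p_{(k)}\ge a(r-1)\ge aj-p_{(j)}\qquad\text{for all }j<r.$$
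Hence $K_a\ge r$, and so $K_a\ge D_q(\psi_M)$. Apply the lemma of Soloff et al. to each $P_i$, conditionally on $A_i=0$ and the other p-values. The right-hand side of (9) is then at most $N\pi_0a$.

(b) Let $K$ be as in Lemma 7. If $\psi_{\rm S}(r)\le q$, then some $k\ge r$ satisfies
$$q-p_{(k)}\ge\frac{q(N-k)}{N-r+1}.$$
Almost surely no p-value equals $q$, so $p_{(k)}<q$ and
$$\frac{N-k}{q-p_{(k)}}\le\frac{N-r+1}{q}\le\frac{N-j}{q-p_{(j)}}\qquad\text{for all }j<r.$$
Thus $K\ge D_q(\psi_{\rm S})$. Condition on $A_1,\dots,A_N$ and the non-null p-values. By Lemma 7, the event in (9) has conditional probability at most $q$ if there is a true null hypothesis. It is impossible otherwise. Averaging gives the bound.

In a Dirac-uniform model with $\pi_0>0$, the LFDR is 0 at 0 and 1 elsewhere. Given $n\ge1$ true null hypotheses, the largest LFDR among the discoveries is the indicator of $\psi_{\rm S}(N-n+1)\le q$. That estimate is the Simes combination of the $n$ null p-values, so the indicator has mean $q$. This proves equality. ∎

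### Proof of Theorem 4

The argument is that the level is exhausted, as in admissibility proofs for other criteria (Wang and Owen, 2019; Goeman et al., 2021).

Suppose $\psi(r)\le q<\psi_{\rm S}(r)$ at some vector $p^0$, and put $n=N-r+1$. The $n$ largest entries of $p^0$ have a Simes combination greater than $q$, so they are positive. Let $C\subset[0,1]^n$ consist of the vectors whose order statistics are at most those entries and whose Simes combination exceeds $q$. By continuity of the combination, $C$ has Lebesgue measure $\eta>0$. By p-monotonicity, $\psi(r)\le q$ whenever the p-values consist of $r-1$ zeros and a vector in $C$.

Consider the Dirac-uniform model with $\pi_0=1-\delta$. Given $j\ge1$ true null hypotheses, the largest LFDR among the discoveries is the indicator of $D_q(\psi)>N-j$. This event contains the event that the Simes combination of the null p-values is at most $q$. Its probability is therefore at least $q$, and at least $q+\eta$ if $j=n$. Consequently,
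$$L_q(\psi)\ge q(1-\delta^N)+\eta\binom{N}{r-1}\delta^{r-1}(1-\delta)^n.$$
Since $r-1<N$, the right-hand side exceeds $q$ for small $\delta>0$, a contradiction. ∎

### Proof of Theorem 5

(a) By Massart's inequality and Proposition 1(a),
$$\Pr(\widehat\pi_0<\pi_0)\le\Pr(\widehat\pi_0<\bar\pi_0)\le N^{-2}.\tag{10}$$
The claim is trivial if $\pi_0=0$ or $q<N^{-2}$. Otherwise, on the event $\widehat\pi_0\ge\pi_0$, the inequality $\psi_{\rm A}(r)\le q$ implies $\psi_{\pi_0N}(r)\le q-N^{-2}$. Theorem 3(a) and $\varphi\le1$ give $L_q(\psi_{\rm A})\le(q-N^{-2})+N^{-2}=q$.

(b) The convergence of $F_N(t)$ at each fixed $t$ gives $\limsup\widehat\pi_0\le\bar\pi_0$ almost surely. Together with (10), this shows that $\widehat\pi_0\to\bar\pi_0$ in probability. Since $F(P_1)=U_1$, it remains to prove that $\psi_N(R_1)\to g(U_1)$.

Put $\delta_N=N^{-1}+2\max_k|U_{(k)}-k/N|$, which tends to 0 almost surely. For $k\ge R_1$,
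$$(k-R_1+1)/N\le U_{(k)}-(U_1-\delta_N).$$
Hence $\psi_N(R_1)\ge g(U_1-\delta_N)$ for large $N$. The monotone function $g$ is almost surely continuous at $U_1$, so $\liminf\psi_N(R_1)\ge g(U_1)$.

Conversely, for $v\in(U_1,1]$, take $k=\#\{i:U_i\le v\}$. Then $P_{(k)}\le G(v)$ and $(k-R_1+1)/N\to v-U_1$. Taking the infimum over $v$ gives $\limsup\psi_N(R_1)\le g(U_1)$. Asymptotic conservatism now follows from Proposition 1(a).

(c) The probability in question depends only on $F$. In the model of Proposition 1(b), $L_q(\psi)$ is at least $\bar\varphi(u)$ times that probability.

(d) Fix an integer $J\ge2$. For each $j=1,\dots,J-1$, apply asymptotic conservatism in the model of Proposition 1(b) with $u=j/J$. Because the p-values have the same joint distribution in all these models,
$$\Pr\big(F(P_1)\ge j/J,\ \psi(R_1)<\bar\varphi(j/J)-\varepsilon/2\big)\to0.$$
The function $\bar\varphi$ is nondecreasing with values in $[0,1]$, so it rises by more than $\varepsilon/2$ across at most $2/\varepsilon$ of the cells $[j/J,(j+1)/J)$. Discarding those cells and the two end cells gives
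$$\limsup_{N\to\infty}\Pr\big(\psi(R_1)<\bar\varphi(F(P_1))-\varepsilon\big)\le\frac{2+2/\varepsilon}{J}.$$
Letting $J\to\infty$ proves the first assertion.

Finally, suppose $\psi$ is p-monotone and asymptotically conservative throughout $\mathcal M_{\rm U}$. Take any model of $\mathcal M$ with marginal $F$ and $\pi_0>0$, the case $\pi_0=0$ being trivial, and form the $Q_i$ of Lemma 2. If $Q_1=0$, then $\varphi(P_1)=0$ almost surely, and underestimation is impossible. If $Q_1>0$, then $Q_1$ has the same rank and LFDR as $P_1$, and the estimate computed from the $P_i$ is at least the one computed from the $Q_i$. Thus $\psi$ is asymptotically conservative in the original model, and the first assertion applies. ∎
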